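# Noise Stability of Tame Classifiers and the Representational Power of Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network with few parents per node and no hidden nodes cannot represent a large XOR. Hidden nodes turn its decision rule into a comparison between sums of exponentials, to which the theory of polynomial thresholds does not apply. We prove a limitation that needs no polynomial decision rule. Suppose a classifier tests whether a fixed number of statistics of fixed order lie in a fixed set definable in an o-minimal structure. Then, under every product distribution, its noise sensitivity at rate $\delta$ is at most $\sqrt\delta$ times a polylogarithmic factor. The bound does not depend on the number of attributes, their domains or the real parameters, and the exponent $1/2$ is optimal. It covers Bayesian networks with boundedly many parents per node and boundedly many joint hidden states, as well as sigmoid networks of fixed size with unrestricted weights. We then allow arbitrarily many hidden nodes, each with at most $q$ values, for a fixed $q\ge4$. The undirected models on a family of graphs represent arbitrarily large XORs exactly when the graphs contain arbitrarily large attribute cliques, hidden chains or hidden layers.

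## 1. Introduction

A Bayesian network (BN) factors a joint distribution into one conditional probability table for each node of a directed acyclic graph. Ling and Zhang (2002) asked how the graph limits the classifiers that a BN can represent. They proved an upper bound for fully observed networks and left networks with hidden nodes as an open problem. This paper takes up that problem.

Throughout, the attributes $A_1,\dots,A_n$ have finite domains, and $D$ is the product of these domains.

**Definition 1** Consider a BN whose nodes are the attributes, a class node with values $\pm$, and some discrete hidden nodes. Its *order* is the largest number of parents of a node. Its *hidden states* are the joint assignments $y$ to the hidden nodes. It *represents* the function $f:D\to\{0,1\}$ given by
$$f(x)=1\iff \sum_y P(x,y,+)>\sum_y P(x,y,-).$$

**Definition 2** A function *contains an $m$-XOR* if it becomes the parity of $m$ bits, or its complement, when some $m$ attributes are restricted to two values each and the others are fixed. Its *XOR order* is the largest such $m$.

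Ling and Zhang showed that a BN of order $k$ with positive tables and no hidden nodes has XOR order at most $k$. This rules out exact representation of a large XOR. To treat approximation as well, we use a quantitative measure of how much a function behaves like an XOR.

**Definition 3** Let $X$ be drawn from a product distribution on $D$. Obtain $Y$ by resampling each coordinate of $X$ independently with probability $\delta$. The *noise sensitivity* of a function $f$ on $D$ is
$$\mathrm{NS}_\delta(f)=\Pr[f(X)\ne f(Y)].$$

The product distribution is only a means of measuring $f$. It need not be related to the distribution defined by the network. Under the uniform distribution, a large XOR has noise sensitivity close to $1/2$, while a large majority vote has noise sensitivity of order $\sqrt\delta$.

Our main result, Theorem 1, concerns a fixed *tame* test applied to a fixed number of statistics of fixed order. Tame tests include all those written with arithmetic, exponentials, logarithms and inequalities. The theorem says that every such classifier is as stable as a majority vote, up to constant and logarithmic factors. In particular, boundedly many hidden states do not change the noise exponent of a BN of bounded order.

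Theorem 2 uses this result to treat arbitrarily many hidden nodes with bounded domains. It identifies the three graph structures that are responsible for large XORs.

## 2. Related Work

Without hidden nodes, BN classifiers are polynomial threshold functions in suitable coordinates (Nakamura et al., 2005; Varando et al., 2015). Varando et al. (2018) showed that, in a fully observed undirected model, the attributes of an XOR must form a clique.

With hidden nodes, several particular architectures have been studied. The Descartes-type elimination of Basu et al. (2008) bounds the XOR order of mixtures of product distributions. Martens et al. (2013) represented parity by restricted Boltzmann machines, and Montúfar and Morton (2015) compared those machines with mixtures.

The noise sensitivity of algebraic classifiers is well understood. Peres (2004) proved the bound $O(\sqrt\delta)$ for linear thresholds. For thresholds of degree $k$ on $n$ bits, Gotsman and Linial (1994) conjectured that the average sensitivity, the expected number of bits whose flip changes the output, is $O(k\sqrt n)$. Kane (2014) obtained $\sqrt n$ up to logarithmic factors for fixed $k$, and OpenAI (2026) proved the bound $8k\sqrt n$. By quantifier elimination, these results extend to semialgebraic tests. Kozachinskiy et al. (2026) used this observation for one-layer ReLU transformers.

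Less is known for transcendental tests. For sigmoid networks of depth $d$ with $s$ gates, Li et al. (2026) bounded the average sensitivity by $O(s^{1-1/d}n^{1-1/(2d)+o(1)})$, assuming polynomially bounded weights and an inverse-polynomial margin. For fixed $s$, we obtain the exponent $1/2$ at every depth and need neither assumption. Their bound also applies when $s$ grows polynomially, which ours does not. For polynomial thresholds, our bound is weaker than OpenAI's by logarithmic factors.

O-minimality has previously been used to bound VC-dimension (Macintyre and Sontag, 1993) and to prove anti-concentration for linear sums (Fox et al., 2023). To our knowledge, no noise stability theorem was known for general tame tests.

Several ingredients of our proof have earlier sources. Harsha et al. (2009) used induction on the signs of differences, and Kane used recursion over random blocks. The Gaussian isoperimetric profile is a familiar potential function (Bobkov, 1997). Our induction order is that of Bergelson's (1987) PET scheme. The new steps are an inequality between noise scales, proved by ranking the assignments within a block, and its combination with cell decomposition to eliminate one statistic at a time.

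## 3. Tame Classifiers

**Definition 4** A *statistic of order $k$* is a function
$$p(x)=\sum_{|T|\le k}u_T(x_T),$$
where $T$ ranges over sets of attributes and the $u_T$ are arbitrary real functions.

On Boolean attributes these are the polynomials of degree at most $k$. Statistics of order 0 are constants.

**Definition 5** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^r$ with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and coordinate projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. Its members are called *tame*, and a function is tame if its graph is.

We fix one such structure. Sums, products and compositions of tame functions are tame. There is an o-minimal structure in which $\exp$ is tame (Wilkie, 1996), and we use it for all statements about networks.

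The cell decomposition theorem (van den Dries, 1998, Chapter 3) says that a tame set $S\subseteq\mathbb R^{r-1}\times\mathbb R$ is a finite union of sets
$$\{(w,t):w\in E,\ t=h(w)\}\quad\text{or}\quad\{(w,t):w\in E,\ h_1(w)<t<h_2(w)\}.$$
Here $E$ and the functions on $E$ are tame, and $h_1=-\infty$ or $h_2=+\infty$ is allowed. Extend the real-valued functions by zero outside $E$, and note that the indicator of $E$ is tame. It follows that $S$ is a Boolean combination of finitely many sets
$$\{(w,t):\sigma t+h(w)>0\},\qquad \sigma\in\{-1,0,1\},\quad h:\mathbb R^{r-1}\to\mathbb R\text{ tame}.\tag{1}$$

**Definition 6** For $S\subseteq\mathbb R^r$, an *$(S,k)$-function* is a function
$$f(x)=\mathbf 1[(p_1(x),\dots,p_r(x))\in S],$$
where $p_1,\dots,p_r$ are statistics of order $k$.

For example, fix a feedforward architecture with finitely many neurons and tame activations, and let every neuron also read any number of attributes. The weighted sum of attributes entering a neuron has order 1. The remaining weights and the output threshold have order 0. All the resulting classifiers are therefore $(S,1)$-functions for a single tame set $S$.

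**Definition 7** An *$s$-mixture of order $k$* is a function $\mathbf 1[\sum_{j=1}^sP_j^+>\sum_{j=1}^sP_j^-]$, where each $P_j^\pm$ is a product of nonnegative factors that depend on at most $k$ attributes each.

A BN of order $k$ with at most $s$ hidden states represents an $s$-mixture of order $k+1$.

**Lemma 1** *Every $s$-mixture of order $k$ is an $(S_s,k)$-function, where*
$$S_s=\Big\{t\in\mathbb R^{2s+1}:\ \sum_{j=1}^s e^{t_j}-\sum_{j=1}^s e^{t_{s+j}}>t_{2s+1}\Big\}.$$

**Proof:** Choose $\theta>0$ smaller than every positive value of $\sum P_j^+-\sum P_j^-$ on the finite set $D$. This difference never equals $\theta$, and it exceeds $\theta$ exactly when $f=1$. Both facts persist if all zero entries of the factors are replaced by a small enough positive number. The logarithms of the modified products, together with the constant $\theta$, are the required statistics. ∎

## 4. The Representational Power of Tame Classifiers

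### 4.1 Gaussian Scores

Let $Q:(0,1)\to\mathbb R$ be the quantile function of a standard normal variable $\xi$, and put
$$I(u)=\int_{1-u}^1Q(t)\,dt .$$
The function $I$ is concave, with $I(0)=0$, $I(u)=I(1-u)$ and $I(1/2)=1/\sqrt{2\pi}$. Also $Q'=1/I$. Concavity gives
$$2u(1-u)\le 2\min(u,1-u)\le 3I(u).\tag{2}$$
Among all events $E$ of probability $u$, an upper tail of $\xi$ maximizes $\mathbb E[\mathbf 1_E\,\xi]$. Hence
$$\mathbb E[\mathbf 1_E\,\xi]\le I(u).\tag{3}$$

We will convert ranks into scores by means of $Q$. Since $Q$ is too steep near 0 and 1, we first construct a Lipschitz substitute.

**Lemma 2** *Let $L$ be a sufficiently large integer and $K=L^6$. There is an $LK$-Lipschitz function $\psi:[0,1]\to\mathbb R$ with the following properties.*

*(a) For every $u\in[0,1]$, we have $\int_{1-u}^1\psi\ge I(u)-e^{-L}$.*

*(b) If $R_1,\dots,R_K$ are independent and uniform on $[0,1]$, and $E$ is any event of probability $u$, then*
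$$\mathbb E\Big[\mathbf 1_E\sum_{j=1}^K\psi(R_j)\Big]\le\sqrt K\,(1+3/L)\,I(u)+e^{-L}.$$

**Proof:** Set $\psi=Q$ on $[1/2,1-2/K]$ and $\psi=L$ on $[1-1/K,1]$. Interpolate linearly in between, and extend by $\psi(1-t)=-\psi(t)$.

We have $Q(1-1/K)\le\sqrt{2\log K}\le L$, and $Q$ is convex on $[1/2,1)$. Hence
$$\min(Q,L)\le\psi\le L\quad\text{on }[1/2,1).$$
The interpolating pieces have slope at most $LK$. On the middle piece the slope is at most $1/I(2/K)\le K$, by (2).

(a) Both sides are unchanged when $u$ is replaced by $1-u$. For $u\le1/2$,
$$\int_{1-u}^1(Q-\psi)\le\mathbb E(\xi-L)_+\le e^{-L^2/2}\le e^{-L}.$$

(b) The sum $\sum_jQ(R_j)$ is normal with mean zero and variance $K$. By (3), it contributes at most $\sqrt K\,I(u)$.

The remainder $W=\sum_j(\psi-Q)(R_j)$ is a sum of independent terms of mean zero, so $\|W\|_2\le\sqrt K(L+1)$. Let $G$ be the event that fewer than $L$ of the $R_j$ lie outside $[2/K,1-2/K]$ and that $|Q(R_j)|\le L$ for all $j$. On $G$ we have $|W|\le L^2$. Moreover,
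$$\Pr[G^c]\le 4^L/L!+2Ke^{-L^2/2}.$$
For large $L$, the Cauchy–Schwarz inequality gives $\mathbb E[|W|\mathbf 1_{G^c}]\le e^{-L}$. Therefore
$$\mathbb E[\mathbf 1_EW]=\mathbb E[(\mathbf 1_E-u)W]\le 2u(1-u)L^2+e^{-L}\le3L^2I(u)+e^{-L}.$$
Since $L^2=\sqrt K/L$, this proves (b). ∎

### 4.2 From Comparisons to Thresholds

**Definition 8** Let $F:D\to\mathbb R$, let $B$ be a set of attributes, and let $a,a'$ be two assignments to $B$. The corresponding *comparison* of $F$ is the function
$$c_{a,a'}(z)=\operatorname{sign}\big(F(a,z)-F(a',z)\big)\in\{-1,0,1\}$$
of the assignment $z$ to the remaining attributes.

If $F$ is the log-odds of Naive Bayes, every comparison is constant. The next lemma shows that, for the stability of $\mathbf 1[F>0]$, it is enough that the comparisons be stable.

**Lemma 3** *There is an absolute constant $\Lambda_0$ with the following property. Fix a product distribution on $D$, and let $0<\delta\le1$ and $M\ge1$. Suppose every comparison $c$ of $F$ satisfies*
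$$\mathrm{NS}_\beta(c)\le M\sqrt\beta\quad\text{for all }\beta\in[\delta,1],$$
*under the corresponding marginal distribution. Then $f=\mathbf 1[F>0]$ satisfies*
$$\mathrm{NS}_\delta(f)\le \Lambda_0M\sqrt\delta\,\log^{11}(e/\delta).$$

**Proof:** By enlarging $\Lambda_0$, we may assume that $\delta$ is below a suitable absolute constant. Let $L=\lceil\log(1/\delta)\rceil$, so that $e^{-L}\le\delta$, and take $K$ and $\psi$ from Lemma 2.

For a set $B$ of attributes, put $\varphi_B=\mathbb E[f(X)\mid X_{B^c}]$. Define
$$J(\beta)=\mathbb E\,I(\varphi_B),$$
where $B$ contains each attribute independently with probability $\beta$. Taking $\beta=\delta$ and using (2), we get
$$\mathrm{NS}_\delta(f)=\mathbb E[2\varphi_B(1-\varphi_B)]\le3J(\delta).\tag{4}$$
We will bound $J(\beta)$ in terms of $J(K\beta)$.

*Step 1: ranks.* For $x\in D$ and $v\in[0,1]$, let
$$\rho_B(x,v)=\Pr_{a'}[F(a',x_{B^c})<F(x)]+v\Pr_{a'}[F(a',x_{B^c})=F(x)],$$
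where $a'$ is drawn from the marginal distribution on $B$. This is the rank of $x_B$ among the assignments to $B$, with ties broken by $v$.

Fix the attributes outside $B$, and let $V$ be uniform on $[0,1]$ and independent of $X_B$. Each value of $F$ is assigned an interval of ranks whose length is its probability, and these intervals are in increasing order of the values. Thus $\rho_B(X,V)$ is uniform. Almost surely, $f(X)=1$ exactly when this rank exceeds $1-\varphi_B$. Lemma 2(a) gives
$$\mathbb E\big[f(X)\,\psi(\rho_B(X,V))\mid X_{B^c}\big]\ge I(\varphi_B)-\delta.\tag{5}$$

*Step 2: independent ranks.* Fix $\beta\in[\delta,1/K]$. Independently for each attribute, put it in one of the disjoint blocks $B_1,\dots,B_K$, with probability $\beta$ each, or in none. Their union $U$ contains each attribute independently with probability $K\beta$.

Let $X'$ be a copy of $X$ and let $V_1,\dots,V_K$ be uniform on $[0,1]$. These variables, $X$ and the choice of blocks are all independent. Let $X^{(j)}$ agree with $X'$ on $U\setminus B_j$ and with $X$ elsewhere. Put
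$$R_j=\rho_{B_j}(X,V_j),\qquad R'_j=\rho_{B_j}(X^{(j)},V_j).$$

Condition on the blocks, on $X_{U^c}$ and on $X'$. Then $R'_j$ is a function of $(X_{B_j},V_j)$ alone. By Step 1, the variables $R'_1,\dots,R'_K$ are therefore independent and uniform. The event $f(X)=1$ has conditional probability $\varphi_U$. Applying Lemma 2(b) and averaging gives
$$\sum_j\mathbb E[f(X)\psi(R'_j)]\le\sqrt K(1+3/L)J(K\beta)+\delta.\tag{6}$$

*Step 3: the cost of independence.* The rank $\rho_B(x,v)$ is the average over $a'$ of a number in $[0,1]$ determined by $v$ and $c_{x_B,a'}(x_{B^c})$. Writing $a=X_{B_j}$, we obtain
$$\mathbb E|R_j-R'_j|\le\Pr\big[c_{a,a'}(X_{B_j^c})\ne c_{a,a'}(X^{(j)}_{B_j^c})\big].$$
Given $B_j$, $a$ and $a'$, the second argument is obtained from the first by resampling each coordinate independently with probability
$$\beta'=\frac{(K-1)\beta}{1-\beta}\in[\beta,K\beta].$$
The hypothesis therefore gives
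$$\mathbb E|R_j-R_j'|\le M\sqrt{K\beta}.\tag{7}$$

*Step 4: recursion.* Sum (5) over the $K$ blocks. Replace each $R_j$ by $R'_j$, using (7) and the Lipschitz bound on $\psi$, and then apply (6). This gives
$$K(J(\beta)-\delta)\le\sqrt K(1+3/L)J(K\beta)+\delta+LK^2M\sqrt{K\beta}.$$
Write $J^*(\beta)=J(\beta)/\sqrt\beta$ and divide by $K\sqrt\beta$. Since $LK^{3/2}=L^{10}$ and $\delta\le\sqrt\beta$,
$$J^*(\beta)\le(1+3/L)\,J^*(K\beta)+3L^{10}M.$$
Start at $\beta=\delta$. After at most $L$ steps the argument lies in $(1/K,1]$, where $J^*\le\sqrt K=L^3$. Hence
$$J^*(\delta)\le e^3(L^3+3L^{11}M),$$
and (4) completes the proof. ∎

### 4.3 General Tame Classifiers

We can now prove the main theorem. By (1), a tame test can be solved for one of its statistics. A comparison then lowers the order of that statistic, and creates only statistics of lower order.

**Theorem 1** *For all $r$ and $k$ there is a number $b=b(r,k)$ with the following property. For every tame set $S\subseteq\mathbb R^r$ there is $\Lambda=\Lambda(S,k)$ such that*
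$$\mathrm{NS}_\delta(f)\le\Lambda\sqrt\delta\,\log^b(e/\delta)$$
*for every $(S,k)$-function $f$, every product distribution and every $\delta\in(0,1]$.*

**Proof:** We allow the statistics to have different orders. A *type* is a list $\tau=(k_1,\dots,k_r)$ of nonnegative integers. An $(S,\tau)$-function is as in Definition 6, with $p_j$ of order $k_j$.

If some entry is positive, reorder the coordinates so that $k_r$ is largest, and define
$$\tau'=\big(k_1,\dots,k_{r-1},\ (k_1-1)_+,\dots,(k_r-1)_+\big).$$
This step removes one entry of the largest value and adds only smaller entries. So the largest value drops after finitely many steps. After a finite number $\ell(\tau)$ of steps, all entries are zero.

We prove by induction on $\ell(\tau)$ that, for every tame $S$, the $(S,\tau)$-functions satisfy the stated bound with $b=11\ell(\tau)$ and a constant depending only on $S$ and $\tau$. If $\ell(\tau)=0$, these functions are constant.

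Otherwise, write $S$ as a Boolean combination of finitely many sets of the form (1). The noise sensitivity of a Boolean combination is at most the sum of the noise sensitivities of its constituents. It therefore suffices to treat $\mathbf 1[F>0]$ for
$$F=\sigma p_r+h(p_1,\dots,p_{r-1}),$$
where $\sigma$ and the tame function $h$ are fixed.

Consider any comparison $c_{a,a'}$ of $F$, on a block $B$. Put
$$w_j(z)=p_j(a,z)\quad(j<r),\qquad d_j(z)=p_j(a,z)-p_j(a',z)\quad(j\le r).$$
The statistic $w_j$ has order $k_j$. In $d_j$, every term $u_T$ with $T\cap B=\emptyset$ cancels, and every other term loses at least one variable. So $d_j$ has order $(k_j-1)_+$. We have
$$F(a,z)-F(a',z)=\sigma d_r+h(w_1,\dots,w_{r-1})-h(w_1-d_1,\dots,w_{r-1}-d_{r-1}).$$

Let $S^+$ and $S^-$ be the subsets of $\mathbb R^{2r-1}$ on which the right side, viewed as a function of $(w,d)$, is positive and negative respectively. They are tame and depend only on $\sigma$ and $h$. In particular, they do not depend on $B$, $a$, $a'$ or the statistics.

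The comparison is thus the difference of an $(S^+,\tau')$-function and an $(S^-,\tau')$-function. By induction, the hypothesis of Lemma 3 holds with
$$M=\Lambda'\log^{11\ell(\tau')}(e/\delta),$$
where $\Lambda'\ge1$ depends only on $\sigma$, $h$ and $\tau$. Lemma 3 gives the required bound with exponent $11\ell(\tau')+11=11\ell(\tau)$. Taking $\tau=(k,\dots,k)$ proves the theorem. ∎

Majority shows that the exponent $1/2$ is optimal. Some restriction on $S$ is necessary, since the set $\{t:\cos\pi t>0\}$ produces every XOR from one linear statistic. For $k=1$, the proof gives $b=11r$.

**Corollary 1** *Fix a tame set $S$ and an order $k$, and let $f$ be an $(S,k)$-function. The following hold, with constants depending only on $S$ and $k$.*

*(a) On $n$ uniform bits, $f$ has average sensitivity $O(\sqrt n\log^b(en))$. It agrees with the $n$-XOR on at most a fraction $1/2+O(n^{-1/2}\log^b(en))$ of the inputs.*

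*(b) The XOR order of $f$ is bounded.*

*(c) For every product distribution and every $\varepsilon\in(0,1)$, there is a statistic $p$ of order $O(\varepsilon^{-2}\log^{2b}(e/\varepsilon))$ such that $\Pr[f\ne\mathbf 1[p>0]]\le\varepsilon$.*

**Proof:** Let $g=2f-1=\sum_Tg_T$ be the orthogonal decomposition for the product distribution, in which $g_T$ depends only on $x_T$ (O'Donnell, 2014, Chapter 8). Then
$$\mathrm{NS}_\delta(f)=\tfrac12\sum_T\big(1-(1-\delta)^{|T|}\big)\|g_T\|_2^2 .$$
For integers $d\ge1$ and $t\ge0$ we have $1-(1-1/d)^t\ge\frac12\min(1,t/d)$. Hence
$$\sum_T\min(1,|T|/d)\,\|g_T\|_2^2\le4\,\mathrm{NS}_{1/d}(f).\tag{8}$$

(a) The average sensitivity equals $\sum_T|T|\|g_T\|_2^2$, so its bound follows from (8) with $d=n$. If $f$ is constant on an edge of the cube, it agrees with XOR at exactly one endpoint. Averaging over the edges gives the second claim.

(b) Restricting domains and fixing attributes preserves the class of $(S,k)$-functions. An $m$-XOR has average sensitivity $m$, so (a) bounds $m$.

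(c) Let $p=\sum_{|T|\le d}g_T$. Wherever $f\ne\mathbf 1[p>0]$, we have $|g-p|\ge1$. By (8), this has probability at most $4\,\mathrm{NS}_{1/d}(f)$, which is at most $\varepsilon$ for a suitable $d$ of the stated size. ∎

### 4.4 BNs with Boundedly Many Hidden States

**Corollary 2** *Let $f$ be represented by a BN of order $k$ with at most $s$ hidden states. Then $f$ satisfies the bounds of Theorem 1 and Corollary 1, with constants depending only on $k$ and $s$.*

*Moreover, for every product distribution and every $\varepsilon\in(0,1)$, there is a BN of order $O(\varepsilon^{-2}\log^{2b}(e/\varepsilon))$ whose classifier agrees with $f$ with probability at least $1-\varepsilon$. This BN has no hidden nodes, but it has additional attributes that are held at fixed values.*

**Proof:** The first claim follows from Lemma 1.

For the second, take $p=\sum_{|T|\le d}u_T$ from Corollary 1(c). Make the attributes and the class node uniform roots. For each $T$, add a binary node $E_T$ whose parents are the attributes in $T$ and the class node. Set
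$$P(E_T=1\mid x_T,+)=\kappa e^{u_T(x_T)},\qquad P(E_T=1\mid x_T,-)=\kappa,$$
with $\kappa>0$ small. This BN has order at most $d+1$. When all the $E_T$ are fixed to 1, its log-odds equal $p$. ∎

Approximation cannot be replaced by equality here. Sherstov (2013) proved that there are affine functions $\ell_1,\ell_2$, nowhere zero on $\{0,1\}^n$, such that every polynomial sign-representing $\mathbf 1[\ell_1>0\text{ and }\ell_2>0]$ has degree $\Omega(n)$. For large $\lambda$, this function equals
$$\mathbf 1[1>e^{-\lambda\ell_1}+e^{-\lambda\ell_2}].$$
Each of the three terms is a multiple of a product distribution, so a BN of order 2 with one binary hidden node represents it. A BN with positive tables and no hidden nodes needs order $\Omega(n)$, even with additional fixed attributes.

## 5. The Representational Power of Networks with Many Hidden Nodes

We now place no bound on the number of hidden nodes and ask which graphs permit large XORs.

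**Definition 9** Let $\Gamma$ be an undirected graph on attributes and hidden nodes. A *$\Gamma$-model* specifies, for each class $c$, a product of nonnegative factors on cliques of $\Gamma$. Let $Z_c(x)$ be the sum of this product over all hidden states. The model represents $\mathbf 1[Z_+>Z_-]$.

Every BN is a $\Gamma$-model for its moral graph with the class node deleted. The moral graph joins any two nodes that occur in a common table. Conversely, a $\Gamma$-model becomes a BN if we add one fixed binary child for each clique, as in Corollary 2.

**Definition 10** A *piece* is a nonempty set of hidden nodes that induces a connected subgraph.

- An *$m$-clique* consists of $m$ pairwise adjacent attributes.
- An *$m$-chain* consists of distinct attributes $A_1,\dots,A_m$ and disjoint pieces $H_1,\dots,H_m$, such that each $H_i$ is adjacent to $A_i$ and consecutive pieces are adjacent.
- An *$m$-layer* consists of $m$ attributes and $m$ disjoint pieces, each piece being adjacent to all $m$ attributes.

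When the pieces are contracted, a chain becomes the graph of a hidden Markov model, and a layer becomes that of a restricted Boltzmann machine.

One source of chains is a *comb*. This is a path of hidden nodes together with $m$ disjoint paths, called legs, that lead from it to attributes. The interior nodes of the legs are hidden and lie off the first path. To obtain an $m$-chain, cut the first path into $m$ segments, each containing the start of one leg, and add to each segment the interior of its leg.

A *fan* from a hidden node $z$ to a set $T$ of attributes is a family of paths from $z$ to the members of $T$. The paths must have hidden interiors and share only $z$, which is called the centre. The next lemma is the finite form of the standard star–comb argument (Diestel, 2017).

**Lemma 4** *For all $m,t\ge2$ there is a number $d(m,t)$ with the following property. Suppose $\Gamma$ has no $m$-chain, and a piece $H$ is adjacent to at least $d(m,t)$ attributes of a set $T$. Then there is a fan from some node of $H$ to $t$ attributes of $T$.*

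**Proof:** Attach these attributes as leaves to a spanning tree of $H$, and take the smallest subtree containing them. All its leaves are attributes. A node of degree at least $t$ gives the fan. If all degrees are smaller than $t$ and there are enough leaves, some path of hidden nodes contains $m$ nodes of degree at least 3. Branches leaving the path at these nodes give a comb, and hence an $m$-chain. ∎

**Lemma 5** *For every $m\ge2$ there are numbers $M$ and $t^*\ge2$ with the following property. If $\Gamma$ has fans from $M$ distinct centres to a common set of $t^*$ attributes, then it has an $m$-chain or an $m$-layer.*

**Proof:** Take $M=4^m$, let $t^*$ be sufficiently large, and suppose there is no $m$-chain. Let $P(j,A)$ be the interior of the path from the centre $z_j$ to the attribute $A$. Each centre lies on at most one path of each other fan. After discarding at most $M^2$ attributes, we may assume that no interior contains a centre.

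Fix $A$ and $j\ne j'$. Then $P(j,A)$ meets fewer than $m$ of the disjoint sets $P(j',A')$. Otherwise, following $m$ of these paths from $A'$ to their first node in $P(j,A)$ would give a comb.

Say that distinct attributes $A,A'$ *conflict* if some $P(j,A)$ meets some $P(j',A')$. Each attribute conflicts with at most $M^2m$ others. We can therefore keep a fraction $1/(M^2m+1)$ of the attributes, no two of which conflict.

Each remaining attribute $A$ defines a graph on $\{1,\dots,M\}$, in which $j$ and $j'$ are joined if $P(j,A)$ meets $P(j',A)$. Since $t^*$ is large, some $m$ attributes $A_1,\dots,A_m$ define the same graph. By Ramsey's theorem, this graph has a clique of size $m+1$ or an independent set of size $m$.

In the first case, number the clique $1,\dots,m+1$. The sets
$$H_i=\{z_i\}\cup P(i,A_i)\cup P(i+1,A_i),\qquad 1\le i\le m,$$
are disjoint pieces, and $H_i$ is adjacent to $A_i$ and to $z_{i+1}$. They form an $m$-chain, contrary to assumption.

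In the second case, the sets $\{z_j\}\cup\bigcup_iP(j,A_i)$, for $j$ in the independent set, form an $m$-layer. ∎

**Theorem 2**

*(a) Let $m\ge2$, and suppose $\Gamma$ has no $m$-chain and no $m$-layer. Consider a $\Gamma$-model in which each hidden node has at most $q$ values and each factor involves at most $k$ attributes. Its XOR order is bounded by a function of $m$, $q$ and $k$.*

*(b) If $\Gamma$ has an $m$-clique, an $m$-chain or an $m$-layer, then some $\Gamma$-model with binary attributes and at most four values per hidden node contains an $m$-XOR.*

**Proof:** (a) By Lemma 1 and Corollary 1(b), the XOR order of an $s$-mixture of order $d$ is at most some number $N(s,d)$. Take $M$ and $t^*$ from Lemma 5. Put $t_M=t^*$, and for $j=M-1,\dots,0$ put
$$d_j=\max\{k,\ d(m,t_{j+1})\},\qquad t_j=N(q^j,d_j)+2.$$

Suppose the model contains an XOR on a set $T_0$ of $t_0$ attributes. We construct sets $T_0\supseteq\dots\supseteq T_M$ with $|T_j|=t_j$, and distinct hidden nodes $z_1,\dots,z_M$, with a fan from $z_j$ to $T_j$.

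Given $T_j$ and $z_1,\dots,z_j$, fix the attributes outside $T_j$ so that the remaining function contains a $t_j$-XOR. Delete $z_1,\dots,z_j$ from the subgraph on the hidden nodes, and consider its connected components. Each factor involves at most one component, and if it involves one, all its attributes are adjacent to that component.

Suppose every component is adjacent to fewer than $d_j$ attributes of $T_j$. For each assignment to $z_1,\dots,z_j$, sum out the components separately. This expresses the remaining function as a $q^j$-mixture of order $d_j$, which contradicts $t_j>N(q^j,d_j)$.

So some component is adjacent to at least $d_j$ attributes of $T_j$, and Lemma 4 supplies $z_{j+1}$ and $T_{j+1}$. At the end we have fans from $M$ distinct centres to $T_M$. By Lemma 5, this contradicts the hypothesis on $\Gamma$.

(b) All unspecified factors are 1, and unused hidden nodes have a single value. For a clique, one factor per class suffices. In the other two cases, use edge factors to force all nodes of a piece to take the same value.

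For a chain, give $H_i$ a value $(u_i,v_i)\in\{0,1\}^2$. Impose
$$u_1=0,\qquad v_i=u_i\oplus x_i,\qquad u_{i+1}=v_i.$$
Require $v_m=0$ in class $+$ and $v_m=1$ in class $-$. Each constraint is a factor on one node or one edge, and the model represents the $m$-XOR.

For a layer, let $u=2^{x_1+\dots+x_m}$ and give each piece two values. One value has a constant weight $\alpha>0$. The other has weight $\prod_i2^{x_i}=u$. The piece then contributes the factor $u+\alpha$. So $Z_c$ can be any polynomial in $u$ of degree $m$ with a positive leading coefficient and $m$ negative roots. Take
$$Z_-=\prod_{j=1}^m(u+j),\qquad Z_+=Z_-+\eta\prod_{j=1}^m(3\cdot2^{j-2}-u).$$
The roots of $Z_-$ are simple, so $Z_+$ has the required form for small $\eta>0$. The difference $Z_+-Z_-$ alternates in sign at $u=1,2,4,\dots,2^m$. ∎

Part (a) applies to every BN of bounded order whose hidden nodes have bounded domains. Part (b) concerns $\Gamma$-models, and is not asserted for every directed graph with moral graph $\Gamma$. In a graph with no $m$-clique, each factor involves fewer than $m$ attributes, so the two parts give the following characterization.

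**Corollary 3** *Fix $q\ge4$ and a family of graphs. The models on these graphs with at most $q$ values per hidden node have bounded XOR order if and only if, for some $m$, no graph in the family has an $m$-clique, an $m$-chain or an $m$-layer.*

## 6. Conclusions

The square-root law for noise sensitivity does not depend on the decision rule being algebraic. Under product distributions, and up to logarithmic factors, it holds for every fixed tame test of a fixed number of statistics of fixed order.

For BNs of bounded order, this clarifies what hidden nodes add. A single hidden bit can save linearly many parents in an exact representation. Under a product distribution, however, boundedly many hidden states can be traded for boundedly many parents, if a small error and additional fixed attributes are allowed. With arbitrarily many hidden nodes of bounded domain size, large XORs require long hidden chains or large hidden layers.

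Two quantitative questions remain open. We do not know whether the logarithmic factor in Theorem 1 can be removed, as it can for polynomial thresholds. Also, our bounds grow very rapidly with the number of statistics and their order, and we give no explicit bound on $\Lambda$. A polynomial dependence on the number of hidden states would be of particular interest.
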